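\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{A short proof that a nonnegative extreme function can be discontinuous everywhere}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Basu, Conforti and Di Summa showed that the single-row infinite group model has an extreme function $\pi:\R\to[0,1]$ with graph dense in $\R\times[0,1]$. We give a short proof that uses only the definitions and the existence of a Hamel basis. Validity comes from the triangle inequality. Extremality comes from a single estimate: the supremum norm of any admissible perturbation is at most half of itself. The argument also applies to the original example and to every right-hand side.
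\end{abstract}

\section{Introduction}

Let $b\in\R\setminus\Z$, and write $\equiv$ for congruence modulo $1$. The infinite group model $I_b$ of Gomory and Johnson~\cite{GJ1,GJ2} consists of all finitely supported $y:\R\to\Z_+$ with
\[\sum_{x\in\R}y(x)x\equiv b.\]
A function $\pi:\R\to\R_+$ is \emph{valid} if
\[\sum_{x\in\R}\pi(x)y(x)\ge1\qquad\text{for all }y\in I_b,\]
and a point $y\in I_b$ that attains equality is \emph{tight} for $\pi$. Nonnegativity is thus part of the definition of validity. A valid function $\pi$ is \emph{minimal} if no other valid function $\pi'$ satisfies $\pi'\le\pi$. It is \emph{extreme} if it is not the midpoint of two distinct valid functions. See~\cite{BHK} for a survey of these notions.

This note gives a new proof of the following result.

\begin{theorem}[Basu, Conforti and Di Summa~\cite{BCD}]\label{th:main}
For $b=1/2$, the model $I_b$ has an extreme function $\pi:\R\to[0,1]$ with graph dense in $\R\times[0,1]$. In particular, $\pi$ has no point of continuity.
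\end{theorem}

\paragraph{Earlier work.}
Discontinuous extreme functions were studied by Dey, Richard, Li and Miller~\cite{DRLM}. K\"oppe and Zhou~\cite{KZ} later found one that is discontinuous throughout two subintervals of $[0,1]$.

The only earlier proof of Theorem~\ref{th:main} that we know is the one in~\cite{BCD}. There, a discontinuous sawtooth function is composed with a coordinate function of a Hamel basis. Minimality is checked through Gomory and Johnson's characterization of minimal functions. Given a decomposition $\pi=\frac12\pi_1+\frac12\pi_2$, the same characterization is applied to $\pi_1$ and $\pi_2$, the problem is reduced to rational arguments, and the values at the rationals are determined in four successive cases. Density is deduced from the theorem that a nonlinear additive function has a dense graph.

We keep from~\cite{BCD} the idea of composing with a Hamel coordinate. (For finite groups, pulling inequalities back along a homomorphism goes back to Gomory~\cite{G}.) As the outer function we take twice the distance to the nearest integer, which is the Gomory mixed-integer (GMI) function for $b=1/2$. The main change is in the proof of extremality. We compare the two ways of writing
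\[b=x+(b-x)=x+x+(b-2x)\]
and obtain $\sup|\pi_1-\pi|\le\frac12\sup|\pi_1-\pi|$. This replaces the characterization of minimal functions, the reduction to the rationals and the four cases. Density is read off from an explicit set of points. We use neither the Interval Lemma (see~\cite[Section~4]{BHK}) nor the known extremality of the GMI function~\cite{GJ2}.

The ingredients of this estimate are familiar. It is standard that relations tight for $\pi$ remain tight for $\pi_1$ and $\pi_2$; see~\cite[Lemma~2.11]{BHK}. The two relations above also occur, modulo $1$, in the last two cases of~\cite{BCD}, where they lead back to values already computed. Playing doubling against boundedness is the classical way to show that a bounded additive function vanishes, and is akin to the Herglotz trick~\cite{AZ}. Our observation is that the two relations and boundedness are enough on their own.

\section{Hamel bases and the distance to the nearest integer}

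The construction uses two elementary functions.

A \emph{Hamel basis} is a basis of $\R$ as a vector space over $\Q$. Using the axiom of choice, as in~\cite{BCD}, extend $\{1,\sqrt2\}$ to such a basis, and let $f(x)$ be the coefficient of $1$ in the expansion of $x$. Then $f:\R\to\Q$ is $\Q$-linear and
\begin{equation}\label{eq:f}
f(r+s\sqrt2)=r\qquad\text{for all }r,s\in\Q.
\end{equation}

For $t\in\R$, put $\|t\|:=\min_{z\in\Z}|t-z|$. This function satisfies the triangle inequality $\|s+t\|\le\|s\|+\|t\|$, and
\begin{equation}\label{eq:norm}
\|t\|+\|\tfrac12-t\|=\tfrac12\quad\text{for all }t,
\qquad\qquad
\|2t\|=2\|t\|\quad\text{if }\|t\|\le\tfrac14.
\end{equation}
Indeed, all terms in \eqref{eq:norm} are even and $1$-periodic in $t$. So it is enough to take $0\le t\le\frac12$, where $\|t\|=t$ and both identities are immediate.

\section{The construction}

Let $b=1/2$, and define $\pi:\R\to[0,1]$ by
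\[\pi(x):=2\,\|f(x)\|.\]
Since $f$ is additive and $f(b)=1/2$, the identities \eqref{eq:norm} give
\begin{align}
\pi(x)+\pi(b-x)&=1 &&\text{for all }x\in\R,\label{eq:sym}\\
\pi(2x)&=2\pi(x) &&\text{whenever }\pi(x)\le\tfrac12.\label{eq:double}
\end{align}
The next three propositions prove Theorem~\ref{th:main}.

\begin{prop}\label{prop:valid}
The function $\pi$ is valid.
\end{prop}

\begin{proof}
Let $y\in I_b$, so that $\sum_x y(x)x=\frac12+z$ for some $z\in\Z$. As $f$ is additive and fixes the rationals, $\sum_x y(x)f(x)=\frac12+z$ as well. The triangle inequality gives
\[\sum_x\pi(x)y(x)\ \ge\ 2\,\Bigl\|\sum_x y(x)f(x)\Bigr\|\ =\ 1.\qedhere\]
\end{proof}

\begin{prop}\label{prop:extreme}
The function $\pi$ is extreme. More generally, for any $b\in\R\setminus\Z$, every valid function $\pi:\R\to[0,1]$ satisfying \eqref{eq:sym} and \eqref{eq:double} is extreme.
\end{prop}

\begin{proof}
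Suppose that $\pi+\delta$ and $\pi-\delta$ are both valid, where $\delta:\R\to\R$. We must show that $\delta=0$. Both functions are nonnegative, so $|\delta|\le\pi\le1$ and $M:=\sup_x|\delta(x)|$ is finite. Moreover, if $y$ is tight for $\pi$, their validity gives $1\pm\sum_x\delta(x)y(x)\ge1$, that is, $\sum_x\delta(x)y(x)=0$.

Let $e_u$ denote the indicator function of $\{u\}$. Take any $x$ with $\pi(x)\le\frac12$, and let $k\in\{1,2\}$. The point $ke_x+e_{b-kx}$ lies in $I_b$. It is tight because, by \eqref{eq:double} and \eqref{eq:sym},
\[k\pi(x)+\pi(b-kx)=\pi(kx)+\pi(b-kx)=1.\]
Hence $k\delta(x)+\delta(b-kx)=0$ for $k=1,2$, and therefore
\[|\delta(b-x)|=|\delta(x)|=\tfrac12|\delta(b-2x)|\le M/2.\]
By \eqref{eq:sym}, every real number has the form $x$ or $b-x$ with $\pi(x)\le\frac12$. Thus $M\le M/2$, and so $M=0$.
\end{proof}

\begin{prop}\label{prop:dense}
The closure of the graph of $\pi$ is $\R\times[0,1]$. Consequently, $\pi$ has no one-sided limit at any point.
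\end{prop}

\begin{proof}
Fix a rational $r\in[0,\frac12]$. By \eqref{eq:f}, $\pi$ equals $2r$ on the set $r+\Q\sqrt2$, which is dense in $\R$. So the closure of the graph contains the line $\R\times\{2r\}$, and the union of these lines is dense in $\R\times[0,1]$. The choices $r=0$ and $r=\frac12$ show that $\pi$ takes both values $0$ and $1$ on every nonempty open interval, which gives the second statement.
\end{proof}

This completes the proof of Theorem~\ref{th:main}. We close with two further applications of Proposition~\ref{prop:extreme}, neither of which is needed for the theorem.

\begin{remark}[The original example]
Let $b=1/2$, let $\mathcal B$ be a Hamel basis containing $b$, and let $\lambda(x)$ be the coefficient of $b$ in $x$. The function $\psi:\R\to[0,1]$ of~\cite{BCD} is determined by two conditions: $\psi(x)\equiv\lambda(x)$, and $\psi(x)=0$ exactly when $\lambda(x)\in2\Z$.

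If $y\in I_b$, then $\sum_x\lambda(x)y(x)$ is an odd integer, so $\lambda(x)\notin2\Z$ for some $x$ in the support of $y$. Hence $\sum_x\psi(x)y(x)$ is a positive integer, and $\psi$ is valid. In particular $\psi(x)+\psi(b-x)\in\{1,2\}$. The value $2$ would require both $\lambda(x)$ and $1-\lambda(x)$ to be odd integers, so \eqref{eq:sym} holds. Condition \eqref{eq:double} is clear if $\psi(x)=0$. If $0<\psi(x)\le\frac12$, then $\lambda(x)\notin\Z$, so $\psi(2x)$ and $2\psi(x)$ are congruent numbers in $(0,1]$ and must be equal.

Thus $\psi$ is extreme by Proposition~\ref{prop:extreme}. The proof of Proposition~\ref{prop:dense} applies to $\psi$ with any element of $\mathcal B\setminus\{b\}$ in place of $\sqrt2$.
\end{remark}

\begin{remark}[Other right-hand sides]
Theorem~\ref{th:main} holds for every $b\in\R\setminus\Z$, rational or not. We may assume $0<b<1$. The GMI function $g:\R\to[0,1]$ is given by
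\[g(t)=r\qquad\text{if }t\equiv rc\text{ with }r\in[0,1]\text{ and }c\in\{b,\,b-1\},\]
and it is classical that $g$ is valid for $I_b$~\cite{GJ1,GJ2}. If $t\equiv rc$, then $b-t\equiv(1-r)c$ and $2t\equiv2rc$. So $g$ satisfies \eqref{eq:sym} and \eqref{eq:double}.

Choose $a\notin\Q+\Q b$ and a $\Q$-linear map $h:\R\to\R$ that fixes $\Q+\Q b$ pointwise and sends $a$ to $0$. Then $g\circ h$ inherits \eqref{eq:sym} and \eqref{eq:double}. It also inherits validity, since $\sum_x y(x)h(x)\equiv b$ for all $y\in I_b$. By Proposition~\ref{prop:extreme}, it is extreme. For each rational $r\in[0,1]$ it equals $r$ on the dense set $rb+\Q a$, so its graph is dense in $\R\times[0,1]$.
\end{remark}

\end{document}
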